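# UNKNOWN HIGH-ORDER EIGENFUNCTIONS CAN SLOW THE ESTIMATION OF THE FIRST COMPONENT IN FUNCTIONAL ADDITIVE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how accurately the first component of a functional additive quantile regression can be estimated when the expansion is not truncated. The predictor is a fully observed, centered Gaussian curve with separated, polynomially decaying eigenvalues. The $k$th component has Hölder norm of order $r\ge2$ at most $Lk^{-b}$, where $b>1/2$. The conditional error density is bounded, Lipschitz, and bounded below at the quantile, and may otherwise depend on the curve arbitrarily. We show that the minimax $L_2$ rate is $n^{-r/(2r+1)}+n^{-(2b-1)/3}$, up to logarithmic factors in the second term. This term is caused by not knowing the eigenfunctions of index about $n^{2/3}$. It is absent in mean regression, and it improves by a power of $n$ when the eigenpairs are known. The upper bound is attained by an estimator that uses the constants of the model and requires exponential computation.

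*Key words and phrases:* Additive quantile regression, functional data, heteroscedasticity, minimax rate, principal component analysis.

## 1. Introduction

A functional additive model assigns one univariate function to each principal component of a random curve, and the leading functions are usually the ones that are plotted and interpreted. Let $X$ be a centered Gaussian element of $L_2(\mathcal T)$ whose covariance operator $\Sigma$ has eigenpairs $(\lambda_k,\phi_k)$. Put $Z_k=\lambda_k^{-1/2}\langle X,\phi_k\rangle$ and $\zeta_k=\Phi(Z_k)$, where $\Phi$ is the standard normal distribution function. The $\zeta_k$ are independent and uniform on $[0,1]$. For a fixed $\tau\in(0,1)$, Zhang et al. (2021) modeled the $\tau$th conditional quantile of a response $y$ as

$$Q(X)=\alpha+\sum_{k=1}^\infty f_k(\zeta_k),\qquad \int_0^1f_k=0. \tag{1.1}$$

Their theory allows heteroscedastic errors. It requires that only a fixed number of the $f_k$ be nonzero, all of index at most $Cn^{1/(2+2\beta)}$, where $\lambda_k\asymp k^{-\beta}$.

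In mean regression, no such truncation is needed to estimate $f_1$. By independence, the regression of $y$ on $\zeta_1$ alone is $\alpha+f_1(\zeta_1)$ (Müller and Yao (2008)). Only $(\lambda_1,\phi_1)$ has to be estimated, and this can be done at the root-$n$ rate. This suggests the following question. *In the quantile model, does the estimation of $f_1$ depend on how well we know the other eigenfunctions?*

It can, because an independent omitted variable need not average out of a quantile. Let $U=\pm1$ be a random sign independent of $\zeta_1$, let $\theta=\theta(\zeta_1)$ and $\delta$ be small, and suppose that the conditional distribution function near $y=0$ is

$$\tau+\pi_0(1-\theta U)\{y-\delta(U+\theta)\}. \tag{1.2}$$

The conditional quantile is $\delta\theta+\delta U$. Yet the average of (1.2) over $U$ is $\tau+\pi_0y$, which carries no trace of $\theta$. This is an instance of the density-weighted omitted variable bias of Angrist, Chernozhukov and Fernández-Val (2006). In model (1.1) no variable is omitted, since the whole curve is observed. The issue is which scores can be adjusted for when their directions are unknown.

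We determine the resulting minimax rate. Suppose that $\|f_k\|_{C^r}\le Lk^{-b}$, with $r\ge2$ and $b>1/2$. Under the eigenvalue and density conditions of Section 3, the rate for $f_1$ is

$$n^{-r/(2r+1)}+n^{-(2b-1)/3}, \tag{1.3}$$

up to logarithms in the second term. A parameter count explains the exponent. The curves locate an eigenfunction of index $M\ge\sqrt n$ only within a subspace of dimension about $M^2/n$. Describing $M$ such eigenfunctions therefore takes about $M^3/n$ further parameters, and $n$ responses can supply these only while $M\lesssim n^{2/3}$. The remaining components have total size $M^{-(b-1/2)}$, and they act as $\delta U$ does in (1.2). Thus, a rate-optimal procedure adjusts for scores far beyond $\sqrt n$, the order at which individual eigenfunctions cease to be estimable from the curves.

Additive mean regression on estimated scores has been studied by Müller and Yao (2008), Zhu, Yao and Zhang (2014), and Wong, Li and Zhu (2019). Jiao and McKeague (2026) allow infinitely many polynomially decaying components, but in a fixed basis. In functional linear models, estimators based on the empirical eigenbasis are rate optimal; see Hall and Horowitz (2007), Kato (2012), and Yan and Yao (2026). Ferrere, Gamboa and Loubes (2026) find a cost of an unknown design in additive mean regression, which arises from a smoothness class defined through the marginal densities. In our setting, the marginals of the scores are known and the relevant eigenfunction is easy to estimate.

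For additive quantile regression with a fixed number of observed covariates, Horowitz and Lee (2005) and Lee, Mammen and Park (2010) obtained the univariate rate for each component. With many covariates, debiasing methods use consistent estimates of the conditional density (Belloni, Chernozhukov and Kato (2019), Giessing and Wang (2023)). No such estimate is available here. To our knowledge, neither the rate (1.3) nor its dependence on remote eigenfunctions has appeared before.

Several of our tools adapt earlier ideas. In place of inverse densities we use sequential weights, chosen as in defensive forecasting (Vovk, Takemura and Shafer (2005), Perdomo and Recht (2025)); see Deshpande et al. (2018) for sequential debiasing in linear models. Our perturbation argument uses the symmetric weighting of Wahl (2019), applied to groups of eigenvalues. The lower bound combines a rotation prior (cf. Wahl (2020)), concealment by periodic functions (cf. Song, Zadik and Bruna (2021)), and the comparison of two posterior draws (cf. Lelarge and Miolane (2019)).

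Section 2 defines the estimator. Section 3 states the upper and lower bounds and compares them with two benchmarks. Section 4 concludes. The proofs are in the Supplementary Material that follows it.

## 2. Proposed Methodology

We split an i.i.d. sample into three parts, each of size $n$. Writing the total size as $3n$ affects only constants. The numbers $\beta,B,L,r,b$ are those of (C1)–(C3) below. Put

$$\ell=\log n,\qquad \kappa=\frac1{2r+1},\qquad a=\min\Big\{b-\frac12,\ \frac34-\frac{7\kappa}{10}\Big\},\qquad m=\frac25-\frac\kappa4,\qquad t=\frac23 .$$

Let $M_0$ and $M_*$ be the largest powers of two not exceeding $n^m$ and $n^t$, and let $\mathcal M=\{M_0,2M_0,\dots,M_*\}$. For $M\in\mathcal M$, define

$$h_M=(M/M_*)^a,\qquad \varepsilon_M=\ell^4M^{-a},\qquad d_M=M+M^3/n .$$

**Candidate functions.** From the first subsample, compute $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$ and its eigenpairs $(\hat\lambda_j,\hat\phi_j)$. Let $\mathcal N_{k,M}$ be a smallest subset of $\{f:\int f=0,\ \|f\|_{C^r}\le Lk^{-a-1/2}\}$ that is an $M^{-a-1/2}$-net for this set in the supremum norm. Let $\mathcal G_M$ consist of the functions

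$$x\mapsto c_0+\sum_{k\le M}\bar f_k\circ\Phi\Big(\sum_{j\le n}c_{kj}\langle x,\hat\phi_j\rangle\Big),\qquad \bar f_k\in\mathcal N_{k,M}, \tag{2.1}$$

clipped to $[-\ell,\ell]$. All coefficients lie in $n^{-2}\mathbb Z\cap[-n^\beta,n^\beta]$, and for each $k$ at most $\ell^3(1+M^2/n)$ of the $c_{kj}$ are nonzero. Each candidate score is thus a short combination of empirical scores.

**Pilot fit.** Write $\hat\zeta(x)=\Phi(\hat\lambda_1^{-1/2}\langle x,\hat\phi_1\rangle)$. Divide $[0,1]$ into $K=\lceil n^\kappa\rceil$ equal bins $\mathcal I_j$, and put $1_j(x)=1\{\hat\zeta(x)\in\mathcal I_j\}$. With $\rho_\tau(u)=u\{\tau-1(u<0)\}$, let $\tilde g_j$ minimize $\sum_i1_j(X_i)\rho_\tau(y_i-g(X_i))$ over $g\in\mathcal G_{M_0}$ on the second subsample. The pilot is $\tilde Q=\sum_j1_j\tilde g_j$.

**Sequential weights.** Let $\mathcal S\subset L_2[0,1]$ be the space of piecewise polynomials of degree less than $\lceil r\rceil$ on the bins. Let $\mathcal U$ be a $1/2$-net of its unit sphere, with $\log|\mathcal U|\le CK$. With the convention $\mathcal G_{M_0/2}=\{\tilde Q\}$, define the test functions

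$$\mathcal F_M=\{u(\hat\zeta)(g-g')/\varepsilon_M:\ u\in\mathcal U,\ g\in\mathcal G_M,\ g'\in\mathcal G_{M/2}\}.$$

Index the third subsample by $i=1,\dots,n$. For $\varphi\in\mathcal F_M$, put

$$\varphi_i=\varphi(X_i)1\{|\varphi(X_i)|\le h_M^{-1}\},\qquad \hat p_{iM}=(2h_M)^{-1}1\{|y_i-\tilde Q(X_i)|\le h_M\}.$$

Given $v_1,\dots,v_{i-1}$, compute

$$W_i(M,\varphi)=\frac1{|\mathcal F_M|}\exp\Big\{h_M^2\sum_{j<i}\varphi_j(v_j\hat p_{jM}-1)-C_1\sum_{j\le i}\big(h_M^3\varphi_j^2+h_M^3+h_M\varepsilon_{M_0}^2\big)\Big\},$$

where $C_1$ depends only on $B$ and is fixed in the proof of Lemma S5. Set

$$v_i=B\cdot1\Big\{\sum_{M\in\mathcal M}\sum_{\varphi\in\mathcal F_M}W_i(M,\varphi)h_M^2\varphi_i<0\Big\}. \tag{2.2}$$

The weight $v_i$ does not involve $y_i$. Although it takes only two values, it behaves on average like the reciprocal of the conditional density.

**Marginal smoothing.** Form the pseudo-responses $y_i^*=\tilde Q(X_i)+v_i[\tau-1\{y_i\le\tilde Q(X_i)\}]$. For an orthonormal basis $\{u_\nu\}$ of $\mathcal S$ and $\hat\zeta_i=\hat\zeta(X_i)$, define

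$$\hat g=\sum_\nu\Big\{\frac1n\sum_{i=1}^ny_i^*u_\nu(\hat\zeta_i)\Big\}u_\nu,\qquad \hat f_1=\hat g-\int_0^1\hat g. \tag{2.3}$$

## 3. Asymptotic Properties

We first bound the error of $\hat f_1$, then give the lower bound, and finally identify the source of the second term in (1.3). Because $\phi_1$ is determined only up to sign, we use the loss

$$\operatorname{dist}(\hat f,f)=\min\{\|\hat f-f\|_2,\ \|\hat f-f(1-\cdot)\|_2\}.$$

### 3.1. Upper bound

**(C1) Condition on the functional predictor:** $X$ is centered, Gaussian, and fully observed. For constants $\beta>1$ and $C_\lambda\ge2$, we have $C_\lambda^{-1}k^{-\beta}\le\lambda_k\le C_\lambda k^{-\beta}$ and $\lambda_k-\lambda_{k+1}\ge C_\lambda^{-1}k^{-1-\beta}$.

The eigenvalue bounds are those of Zhang et al. (2021).

**(C2) Condition on the random error:** The error $\epsilon=y-Q(X)$ satisfies $P(\epsilon\le0\mid X)=\tau$. Its conditional density $p(\cdot\mid X)$ is bounded by $B$, is $B$-Lipschitz, and satisfies $p(0\mid X)\ge1/B$.

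No regularity in $X$ is assumed. This condition is somewhat stronger than that of Zhang et al. (2021), whose bounds are imposed only near zero.

**(C3) Condition on the component functions:** Model (1.1) holds with $|\alpha|\le L$ and $\|f_k\|_{C^r}\le Lk^{-b}$, for some $r\ge2$.

Here $\|f\|_{C^r}$ is the maximum of the supremum norms of $f,\dots,f^{(v)}$ and the Hölder constant of order $r-v$ of $f^{(v)}$, where $v=\lceil r\rceil-1$. For $b>1/2$, the series (1.1) converges. Let $\mathcal P(b)$ denote the class of laws that satisfy (C1)–(C3) with the constants held fixed.

**Theorem 1.** *Let $b>1/2$. Uniformly over $\mathcal P(b)$,*

$$\operatorname{dist}(\hat f_1,f_1)=O_p\big(n^{-r/(2r+1)}+(\log n)^{13}\,n^{-(2b-1)/3}\big).$$

**Remark 1.** All of the $f_k$ may be nonzero, and the rate does not involve $\beta$. Theorems 1–3 also hold for any fixed component $f_j$, with the same proofs and with constants depending on $j$.

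### 3.2. Lower bound

**Theorem 2.** *Let $b\ge1/2$ and $B\ge B_0$, where $B_0$ depends only on $\tau$. For all large $n$, there are two families of laws satisfying (C1)–(C3), with $f_k=0$ for $k>Cn^{2/3}\log n$, and a prior on each family, such that:*

*(i) in the first family, $y$ is independent of $X$ and $f_1=0$;*

*(ii) in the second family, $\|f_1\|_2\ge c\,n^{-(2b-1)/3}(\log n)^{-b-r-2}$;*

*(iii) the total variation distance between the two mixture laws of $n$ observations tends to zero.*

*Moreover, for $b>1/2$ there is a constant $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{P\in\mathcal P(b)}P\Big[\operatorname{dist}(\hat f,f_1)\ge c\big\{n^{-r/(2r+1)}+n^{-(2b-1)/3}(\log n)^{-b-r-2}\big\}\Big]>0. \tag{3.1}$$

Comparing the exponents in Theorems 1 and 2 gives a threshold.

**Corollary 1.** *Let $B\ge B_0$ and $b^*=(5r+1)/(4r+2)$. The rate $n^{-r/(2r+1)}$ is attainable for $f_1$ over $\mathcal P(b)$ if $b>b^*$. It is not attainable if $1/2<b<b^*$.*

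**Remark 2.** Since $b^*\ge11/10$, even absolute summability of the norms $\|f_k\|_{C^r}$ does not secure the univariate rate. In both families of Theorem 2, all eigenvalues and the first $n^{2/3}$ eigenfunctions are fixed. Revealing them therefore does not help.

**Remark 3.** For $b=1/2$, the laws constructed in Theorem 2 satisfy $\sum_k\|f_k\|_{C^r}^2\le L^2$. Hence, in a truncated model with bounded total signal and a number of components of order $n^{2/3}\log n$, no estimator of $f_1$ has a polynomial rate.

### 3.3. Known eigenpairs and mean regression

**Theorem 3.** *Let $b>1/2$.*

*(i) If the eigenpairs are known, there is an estimator whose error, uniformly over $\mathcal P(b)$, is*

$$O_p\big(n^{-r/(2r+1)}+(\log n)^{13}n^{-t(b-1/2)}\big),\qquad t=\frac23+\frac1{20r+10}.$$

*If $b\le4/5$, one can take $t=1$.*

*(ii) Suppose that the eigenpairs are unknown, and replace (C2) with $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)\le B$. Then (2.3) with $y_i^*=y_i$ has error $O_p(n^{-r/(2r+1)})$, uniformly over this class.*

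Part (ii) is the phenomenon of Müller and Yao (2008), stated in our setting for comparison. By part (i) and Theorem 2, whenever $1/2<b<b^*$ and $B\ge B_0$, not knowing the remote eigenfunctions costs a power of $n$. For example, take $r=2$ and $b=4/5$. Up to logarithms, the error is $n^{-2/5}$ in mean regression, at most $n^{-3/10}$ in quantile regression with known eigenpairs, and $n^{-1/5}$ in quantile regression with unknown eigenpairs.

## 4. Conclusion

Independence of the scores separates the components of a functional additive mean, but not those of a heteroscedastic quantile. Under (C1)–(C3), the accuracy available for the first quantile component is determined, up to logarithms, by its own smoothness and by the total size of the components beyond index $n^{2/3}$.

Our estimator serves to establish the rate. It uses the constants of the class and sums over exponentially many candidates, so we report no numerical results. We have not determined the exact logarithmic factor, the boundary case $b=b^*$, or the minimax rate with known eigenpairs. Upper bounds for non-Gaussian or discretely observed curves, and the best rate attainable in polynomial time, are also open.

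## Supplementary Material

Throughout, $n$ is large, and $c,C>0$ depend only on $\tau$ and the constants in (C1)–(C3). "With high probability" means with probability tending to one, uniformly over the class. Norms of operators are operator norms unless marked otherwise.

### S1. Proofs of Theorems 1 and 3

Probabilities and expectations for a new curve $X$ are conditional on the subsamples already used. Condition (C3) remains true with $b$ replaced by $a+1/2$, and we use it in that form.

Recall that $\kappa\le1/5$. For $m=2/5-\kappa/4$ and any $t\in[2/3,\,2/3+\kappa/10]$, multiplying out gives

$$m(2a+1)\le1-1.185\kappa+0.35\kappa^2\le1-\kappa,\qquad 3a(t-m)\le0.6+0.2275\kappa\le1-m .$$

Also, $\kappa\le m\le1/2$ and $t\le2m$. It follows that

$$KM_0/n\le CM_0^{-2a},\qquad K\le CM_0,\qquad M_*\le CM_0^2,\qquad M\le Cnh_M^3\quad(M\in\mathcal M). \tag{S.1}$$

For the last inequality, it suffices to check $M=M_0$ and $M=M_*$, because both sides are powers of $M$. When $t=2/3$, we also have $nh_M^3\ge n(M/M_*)^3\ge M^3/n$. Hence, $d_M\le Cnh_M^3$.

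By Kolmogorov and Tikhomirov (1959), $\log|\mathcal N_{k,M}|\le C(M/k)^{(a+1/2)/r}$ for $k\le M$. Since $a+1/2<r$, these bounds sum to at most $CM$. Counting the coefficients in (2.1) gives

$$\log|\mathcal G_M|\le C\ell^4d_M,\qquad \log(n|\mathcal F_M|)\le C\ell^4nh_M^3. \tag{S.2}$$

We also use two standard properties of piecewise polynomials:

$$\sum_\nu u_\nu^2\le CK,\qquad u^2\le CK\sum_j\|u1_{\mathcal I_j}\|_2^2\,1_{\mathcal I_j}\quad(u\in\mathcal S). \tag{S.3}$$

Finally, we use the following result of Koltchinskii and Lounici (2017). Let $S$ be the covariance of a centered Gaussian element of a separable Hilbert space, and let $\hat S$ be its sample version from $n$ observations. For $x\ge1$, with probability at least $1-e^{-x}$,

$$\|\hat S-S\|\le C\big(\sqrt{\|S\|q}+q\big),\qquad q=(\operatorname{tr}S+x\|S\|)/n. \tag{S.4}$$

**Lemma S1.** *Choose the sign of $\phi_1$ so that $\langle\phi_1,\hat\phi_1\rangle\ge0$. With high probability, $E1_j(X)\le2/K$ for all $j$. On the third subsample,*

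$$\sup_{u\in\mathcal S,\,\|u\|_2=1}\Big|\frac1n\sum_iQ(X_i)u(\hat\zeta_i)-\int_0^1(\alpha+f_1)u\Big|=O_p\big(\sqrt{K/n}\big).$$

*Proof.* Write $\hat Z=\hat\lambda_1^{-1/2}\langle X,\hat\phi_1\rangle=sZ_1+V$, where $V$ is linear in $(Z_k)_{k\ge2}$. By (S.4) and the Weyl and Davis–Kahan inequalities,

$$\varrho=|s-1|+(EV^2)^{1/2}=O_p(n^{-1/2}).$$

Given $(Z_k)_{k\ge2}$, the total variation distance between the laws of $\hat Z$ and $Z_1$ is at most $C(|s-1|+|V|)$. Thus, $E1_j\le1/K+C\varrho$, which proves the first claim.

Next, write $Q=g_1(Z_1)+Q_-$, where $g_1=\alpha+f_1\circ\Phi$ is bounded and Lipschitz, and $Q_-$ is centered and independent of $Z_1$. In $E\{Qu(\Phi(\hat Z))\}$, first replace $g_1(Z_1)$ by $g_1(\hat Z)$. Then replace $\hat Z$ by $Z_1$ everywhere, using the total variation bound. Each step costs at most $C\|u\|_\infty\varrho\le C\sqrt K\varrho$, and the result is $\int(\alpha+f_1)u$. The expected squared supremum of the sampling error is at most $n^{-1}E\{Q^2\sum_\nu u_\nu(\hat\zeta)^2\}\le CK/n$. ∎

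For $\mu\in\{\lambda_1,\lambda_1/2,\lambda_1/4,\dots\}$, define the shell $S_\mu=\{k:\mu/2<\lambda_k\le\mu\}$, and put $J=(\lambda_1/\mu)^{1/\beta}$. By (C1), $k\asymp J$ on $S_\mu$, and $|S_\mu|\le CJ$.

**Lemma S2.** *Let $t=2/3$. With high probability, the following holds for every $M\in\mathcal M$ and every shell that meets $\{1,\dots,M\}$. There are vectors $\psi_k$, $k\in S_\mu$, of norm at most one, each a combination of at most $C\ell^2(1+M^2/n)$ of $\hat\phi_1,\dots,\hat\phi_n$, such that for all real vectors $(x_k)$,*

$$\Big\|\Sigma^{1/2}\sum_{k\in S_\mu}x_k\lambda_k^{-1/2}(\psi_k-\phi_k)\Big\|\le C\Big(\frac JM+\sqrt{\frac{J\ell}n}\Big)\Big(\sum_kx_k^2\Big)^{1/2}.$$

*Proof.* Put $N=\hat\Sigma-\Sigma$ and $w=\ell^2(1+M^2/n)$. Let $P_I$ and $\hat P_I$ be the spectral projections of $\Sigma$ and $\hat\Sigma$ for a set $I$. Let $\eta_0$ be the largest of $\mu/2,\mu/4,\dots$ not exceeding $\mu\min(w/J,1/64)$. Then $\eta_0\ge\mu/(128J)$. By the gap condition,

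$$\text{an interval of length }\eta\ge\eta_0\text{ in }[\mu/4,\infty)\text{ contains at most }CJ\eta/\mu\text{ eigenvalues of }\Sigma. \tag{S.5}$$

*Step 1: weighted concentration.* For each $\eta\in\{\mu/2,\mu/4,\dots,\eta_0\}$, partition $(\mu/2,\mu]$ into intervals $I$ of length $\eta$. For such an interval, let $z$ be its midpoint plus $\mathrm i\eta$, and put $D=|\Sigma-z|$. The Gaussian element $D^{-1/2}X$ has covariance $\Sigma D^{-1}$, whose norm is at most $C\mu/\eta\le CJ$.

Its trace is at most $CJ\ell$. Indeed, the eigenvalues below $\mu/4$ contribute at most $(4/\mu)\sum_{\lambda_k<\mu/4}\lambda_k\le CJ$. Those above $2\mu$ contribute at most $CJ$. Grouping the rest into intervals of length $\eta$ and using (S.5) gives at most $CJ\sum_{j\le2\mu/\eta}j^{-1}\le CJ\ell$.

Apply (S.4) with $x=2\ell$, and take a union bound over the $O(n)$ choices of $(M,\mu,I)$. With high probability, for all of them,

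$$\|D^{-1/2}ND^{-1/2}\|\le\delta_\eta:=C\sqrt{\frac{J\ell\mu}{n\eta}},\qquad \delta_\eta\le\delta_{\eta_0}\le C\Big(\frac J{M\sqrt\ell}+\sqrt{\frac{J\ell}n}\Big)\le\frac12. \tag{S.6}$$

*Step 2: one interval.* Let $\mathcal R=(\hat\Sigma-z)^{-1}$. The operator $D^{-1/2}(\hat\Sigma-z)D^{-1/2}$ is within $1/2$ of a unitary operator, so $\|D^{1/2}\mathcal RD^{1/2}\|\le2$. Since $D\succeq\eta$,

$$\|\mathcal RD^{1/2}\|\le2\eta^{-1/2},\qquad\|D^{1/2}\mathcal R\|\le2\eta^{-1/2}.$$

Let $I^+$ be the closed interval concentric with $I$ of length $3\eta$, and put $\hat P^c=1-\hat P_{I^+}$. Then

$$\hat P^cP_I=(\mathcal R\hat P^c)(\hat P^cP_I)(\Sigma-z)P_I+\hat P^c\mathcal RNP_I .$$

Here $\|\mathcal R\hat P^c\|\,\|(\Sigma-z)P_I\|\le\sqrt{5/13}$, and the last term has norm at most $C\delta_\eta$. Therefore,

$$\|(1-\hat P_{I^+})P_I\|\le C\delta_\eta. \tag{S.7}$$

If $f$ is in the range of $\hat P_{I^+}$, the identity $f=\mathcal R(\hat\Sigma-z)f$ gives $\langle f,Df\rangle\le13\eta\|f\|^2$. By the min–max principle, the rank of $\hat P_{I^+}$ is at most the number of eigenvalues of $D$ in $[0,13\eta]$. For $\eta=\eta_0\le\mu/64$, this number is at most $Cw$, by (S.5). In this case, $I^+$ also excludes zero.

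*Step 3: all intervals in a shell.* Put $\Pi_\eta=\sum_I\hat P_{I^+}P_I$, where the sum is over the intervals of length $\eta$. If $I'$ is the parent of $I$, then $I^+\subset(I')^+$ and

$$\Pi_{2\eta}-\Pi_\eta=\sum_I(\hat P_{(I')^+}-\hat P_{I^+})P_I .$$

The $P_I$ are mutually orthogonal, and a point lies in $(I')^+$ for at most eight intervals $I$. Hence, (S.7) gives $\|\Pi_{2\eta}-\Pi_\eta\|\le C\delta_\eta$. Summing the geometric series yields $\|\Pi_{\mu/2}-\Pi_{\eta_0}\|\le C\delta_{\eta_0}$. The range of this difference lies in that of $\hat P_{[0,3\mu/2]}$.

Let $D_0=\Sigma+\mu$ and $\hat D_0=\hat\Sigma+\mu$. For $I=(\mu/2,\mu]$, we have $D\preceq D_0$. So (S.6) gives $\|D_0^{-1/2}ND_0^{-1/2}\|\le\delta_{\mu/2}$, and therefore $\Sigma\preceq D_0\preceq2\hat D_0$. It follows that

$$\|\Sigma^{1/2}(\Pi_{\mu/2}-\Pi_{\eta_0})\|\le C\sqrt\mu\,\delta_{\eta_0}.$$

It remains to treat $P-\Pi_{\mu/2}=\hat P^cP$, where $P=P_{(\mu/2,\mu]}$ and $\hat P^c=\hat P_{(3\mu/2,\infty)}$. The operator $T=\hat D_0^{1/2}\hat P^cP$ satisfies

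$$T=(\hat D_0^{-1}\hat P^c)\,T\,(D_0P)+\hat P^c\hat D_0^{-1/2}NP .$$

Thus, $\|T\|\le\frac45\|T\|+2\sqrt\mu\,\delta_{\mu/2}$. Combining these bounds gives $\|\Sigma^{1/2}(P-\Pi_{\eta_0})\|\le C\sqrt\mu\,\delta_{\eta_0}$. Take $\psi_k=\Pi_{\eta_0}\phi_k$, which equals $\hat P_{I^+}\phi_k$ for the interval $I$ of length $\eta_0$ that contains $\lambda_k$. ∎

**Lemma S3.** *On the event of Lemma S2, for each $M\in\mathcal M$ there is a $g_M\in\mathcal G_M$, determined by the true law and the first subsample, such that*

$$P\{|Q(X)-g_M(X)|>\ell^3M^{-a}\}\le2n^{-5}.$$

*Proof.* For $k\le M$, choose $\bar f_k\in\mathcal N_{k,M}$ within $M^{-a-1/2}$ of $f_k$. Then $Q-\alpha-\sum_{k\le M}\bar f_k(\zeta_k)$ is a sum of independent centered terms whose squared bounds add up to at most $CM^{-2a}$. By Hoeffding's inequality, its $L_q$ norm is at most $C\sqrt qM^{-a}$ for $q\ge2$. Likewise, $Q$ is sub-Gaussian, with $P(|Q|>\ell)\le e^{-c\ell^2}$.

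Round $\lambda_k^{-1/2}\langle\psi_k,\hat\phi_j\rangle$ toward zero to obtain admissible coefficients $c_{kj}$, and put $\tilde Z_k=\sum_jc_{kj}\langle X,\hat\phi_j\rangle$. Fix a shell, and restrict the vectors $Z$ and $\tilde Z$ to its indices $k\le M$. For a finite-dimensional standard normal vector $G$, write $Z=V_0G$ and $\tilde Z=(V_0+V_1)G$. Then $\|V_0\|=1$. By Lemma S2,

$$\|V_1\|\le\delta:=C\big(J/M+\sqrt{J\ell/n}\big),$$

since rounding contributes only $O(1/n)$.

Let $\gamma_k=\bar f_k\circ\Phi$ and $F=\sum_k\{\gamma_k(\tilde Z_k)-\gamma_k(Z_k)\}$. Because $r\ge2$, each $\gamma_k'$ is bounded and Lipschitz with constant $CJ^{-a-1/2}$. With $\gamma'$ acting coordinatewise,

$$\nabla_GF=V_0^T\{\gamma'(\tilde Z)-\gamma'(Z)\}+V_1^T\gamma'(\tilde Z),\qquad |\nabla_GF|\le CJ^{-a-1/2}\big(|V_1G|+\sqrt J\,\delta\big).$$

We use the Gaussian inequality $\|F-EF\|_{L_q}\le C\sqrt q\,\||\nabla F|\|_{L_q}$ for $q\ge2$ (Pisier (1986)). Since $\||V_1G|\|_{L_q}\le C\sqrt{qJ}\,\delta$, it gives

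$$\|F-EF\|_{L_q}\le CqJ^{-a}\delta\le Cq\sqrt\ell\,M^{-a}.$$

The last step uses $J\le CM$, $M\le n^{2/3}$, and $a\le3/4$.

There are $O(\ell)$ shells. Choose $c_0$ by rounding $\alpha$ minus the sum of their means $EF$. The resulting function (2.1) is within $Cq\ell^{3/2}M^{-a}$ of $Q$ in $L_q$. Apply Markov's inequality with $q=5\ell$. Clipping does not increase the error when $|Q|\le\ell$. ∎

Write $\Delta=Q-\tilde Q$, $\Delta_i=\Delta(X_i)$, and $p_i=p(0\mid X_i)$.

**Lemma S4.** *With high probability, $E\Delta^2\le\varepsilon_{M_0}^2$, and on the third subsample,*

$$\max_{i}|Q(X_i)-g_M(X_i)|\le\ell^3M^{-a}\ \ (M\in\mathcal M),\qquad \max_j\frac Kn\sum_i1_j(X_i)\le4,\qquad \max_j\frac Kn\sum_i1_j(X_i)\Delta_i^2\le\varepsilon_{M_0}^2 .$$

*Proof.* Put $e_j(g)=E\{1_j(g-Q)^2\}$ and $g_0=g_{M_0}$. Lemmas S1 and S3, together with $E(g_0-Q)^4\le C\ell^4$, give $e_j(g_0)\le C\ell^6M_0^{-2a}/K$.

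The conditional excess check loss of $g$ over $Q$ equals $\int_0^{g-Q}\{P(\epsilon\le x\mid X)-\tau\}\,dx$. By (C2), it lies between $c\min\{(g-Q)^2,|g-Q|\}$ and $B(g-Q)^2/2$. Let $\mathcal E_j(g)$ be its expectation on bin $j$. Then $\mathcal E_j(g_0)\le Ce_j(g_0)$. For $|g|\le\ell$, the tail bound for $Q$ gives $e_j(g)\le C\ell\,\mathcal E_j(g)+n^{-2}$.

Let $\Lambda=\ell^4M_0/n$, and note that $d_{M_0}\le2M_0$. Apply Bernstein's inequality to the loss differences between $g$ and $g_0$, simultaneously for all $j$ and $g\in\mathcal G_{M_0}$. By (S.2) and the minimizing property of $\tilde g_j$, with high probability,

$$\mathcal E_j(\tilde g_j)\le\mathcal E_j(g_0)+C\sqrt{\Lambda\{e_j(\tilde g_j)+e_j(g_0)\}}+C\ell\Lambda .$$

Solving this inequality and using (S.1) gives

$$E(1_j\Delta^2)=e_j(\tilde g_j)\le C\ell e_j(g_0)+C\ell^2\Lambda\le C\ell^7M_0^{-2a}/K .$$

Summing over $j$ proves the first claim. The first empirical bound follows from Lemma S3 and a union bound. For the other two, apply Bernstein's inequality to $1_j$ and $1_j\min(\Delta^2,4\ell^2)$. The second of these has sample average at most twice its mean plus $C\ell^3/n$, and with high probability $|\Delta_i|\le2\ell$ for all $i$. ∎

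**Lemma S5.** *Condition on the first two subsamples, and suppose that $E\Delta^2\le\varepsilon_{M_0}^2$. With probability at least $1-2|\mathcal M|/n$, for all $M\in\mathcal M$ and $\varphi\in\mathcal F_M$,*

$$\frac1n\sum_i\varphi(X_i)(v_ip_i-1)\le Ch_M\Big\{\ell^8+\frac1n\sum_i\varphi(X_i)^2\Big\}.$$

*Proof.* Write $h=h_M$, and let $E_i$ condition on $X_i$ and all earlier observations. By (C2),

$$|E_i\hat p_{iM}-p_i|\le B(h+|\Delta_i|),\qquad E_i\hat p_{iM}^2\le B/(2h).$$

Define $x_i=h^2\varphi_i(v_i\hat p_{iM}-1)$ and $x_i'=h^2\varphi_iv_i(p_i-\hat p_{iM})$. Both are bounded by a constant depending only on $B$, and both have conditional second moment at most $Ch^3\varphi_i^2$. Moreover,

$$h^2|\varphi_i|(h+|\Delta_i|)\le h^3\varphi_i^2+h^3+h\Delta_i^2=:\omega_i .$$

Using $e^x\le1+x+Cx^2$ on a bounded interval, we can fix $C_1=C_1(B)$ so that

$$E_ie^{x_i}\le1+h^2\varphi_i(v_ip_i-1)+C_1\omega_i,\qquad E_ie^{x_i'}\le1+C_1\omega_i. \tag{S.8}$$

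Let $\Psi_i=\sum_{M,\varphi}W_i(M,\varphi)e^{x_i}$, with $\Psi_0=|\mathcal M|$. The number $v_ip_i-1$ is nonnegative if $v_i=B$, and is negative if $v_i=0$. Rule (2.2) therefore ensures that

$$(v_ip_i-1)\sum_{M,\varphi}W_i(M,\varphi)h_M^2\varphi_i\le0 .$$

By (S.8), $E_i\Psi_i$ is at most the sum of the terms of $\Psi_{i-1}$, each multiplied by

$$\exp\{-C_1(h^3\varphi_i^2+h^3+h\varepsilon_{M_0}^2)\}(1+C_1\omega_i)\le\exp\{-C_1(h^3+h\varepsilon_{M_0}^2)\}\{1+C_1(h^3+h\Delta_i^2)\}.$$

The expectation of the right side over $X_i$ is at most one. Hence, $\Psi_i$ is a supermartingale. The same is true with $x_i'$ in place of $x_i$ throughout, by the second part of (S.8).

By Markov's inequality, with the stated probability both supermartingales are at most $n$ at time $n$. On this event, each of $\sum_ix_i$ and $\sum_ix_i'$ is at most

$$\log(n|\mathcal F_M|)+C_1\sum_i(h^3\varphi_i^2+h^3+h\varepsilon_{M_0}^2).$$

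Add the two bounds, note that $x_i+x_i'=h^2\varphi_i(v_ip_i-1)$, and divide by $nh^2$. By (S.1), $h\ge cM_0^{-a}$, so $\varepsilon_{M_0}^2/h\le C\ell^8h$. Now use (S.2), and remove the truncation with $|\varphi(X_i)-\varphi_i|\le h\varphi(X_i)^2$. ∎

**Proof of Theorem 1.** By (C2), $\tau-P\{y_i\le\tilde Q(X_i)\mid X_i\}$ differs from $p_i\Delta_i$ by at most $B\Delta_i^2/2$. Thus,

$$y_i^*=Q(X_i)+(v_ip_i-1)\Delta_i+R_i+\xi_i, \tag{S.9}$$

where $|R_i|\le C\Delta_i^2$, $|\xi_i|\le B$, and $E_i\xi_i=0$. The distance from $\hat g$ to the projection of $\alpha+f_1$ on $\mathcal S$ is the supremum, over unit vectors $u\in\mathcal S$, of

$$\frac1n\sum_iy_i^*u(\hat\zeta_i)-\int(\alpha+f_1)u .$$

We bound the four contributions from (S.9).

The first is $O_p(\sqrt{K/n})$, by Lemma S1. So is the last, by (S.3) and the orthogonality of martingale differences. On the event of Lemma S4, (S.3) gives, for all unit vectors $u$,

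$$\frac1n\sum_iu(\hat\zeta_i)^2\le C,\qquad \frac1n\sum_i\{1+u(\hat\zeta_i)^2\}\Delta_i^2\le C\varepsilon_{M_0}^2. \tag{S.10}$$

The contribution of $R_i$ is therefore at most $C\varepsilon_{M_0}^2\le C\ell^8M_*^{-a}$.

For the second term, put $g_{M_0/2}=\tilde Q$ and write

$$\Delta=(Q-g_{M_*})+\sum_{M\in\mathcal M}(g_M-g_{M/2}).$$

The first summand contributes at most $C\ell^3M_*^{-a}$. For $u\in\mathcal U$, the function $\varphi=u(\hat\zeta)(g_M-g_{M/2})/\varepsilon_M$ belongs to $\mathcal F_M$. By Lemma S4 and (S.10), it satisfies $n^{-1}\sum_i\varphi(X_i)^2\le C$. By Lemma S5, level $M$ then contributes at most $C\ell^8h_M\varepsilon_M=C\ell^{12}M_*^{-a}$. There are $O(\ell)$ levels, and the norm of a linear functional is at most twice its maximum over $\mathcal U$.

The projection error of $\alpha+f_1$ is at most $CK^{-r}$, and centering does not increase the $L_2$ error. Consequently,

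$$\operatorname{dist}(\hat f_1,f_1)=O_p\big(n^{-r/(2r+1)}+\ell^{13}n^{-ta}\big). \tag{S.11}$$

If $a=b-1/2$, this is the assertion. Otherwise, $ta\ge1/2-7\kappa/15>(1-\kappa)/2=r/(2r+1)$, and the second term is negligible. ∎

**Proof of Theorem 3.** For (i), use $\hat\zeta=\zeta_1$, and replace (2.1) with $c_0+\sum_{k\le M}\bar f_k(\zeta_k)$. Then (S.2) holds with $d_M=M$. Lemma S2 is not needed, and Lemma S3 follows from the first paragraph of its proof. The rest of the argument uses $m$ and $t$ only through (S.1), and so it gives (S.11).

We verified (S.1) above for $t=2/3+\kappa/10$. When $b\le4/5$, we have $a\le3/10$, and (S.1) also holds for $(m,t)=(1/2,1)$.

For (ii), combine Lemma S1 with the bound $E\sum_\nu\{n^{-1}\sum_i\epsilon_iu_\nu(\hat\zeta_i)\}^2\le CK/n$ and the projection error $CK^{-r}$. ∎

### S2. Proof of Theorem 2

In this section, $w=\lceil n^{1/3}\rceil$, $M=w^2\lceil\ell\rceil$, and $\bar r=\lceil r\rceil$.

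**The curves.** Fix an orthonormal basis $(e_k)$, and let $\lambda_k=k^{-\beta}$, which satisfies (C1). Divide $\{M+1,\dots,3M\}$ into consecutive blocks of length $2w$. Call the first $w$ indices of each block *active*. The set $\mathcal A$ of active indices has $M$ elements.

Let $R$ act by independent Haar orthogonal matrices on the spans of the blocks, and as the identity elsewhere. Let $P_R$ be the centered Gaussian law with eigenpairs $(\lambda_k,Re_k)$. Both families use this prior on $R$.

For $M<k\le3M$, let $\mu_k$ be the largest eigenvalue in the block of $k$. Put $x_k=\mu_k^{-1/2}\langle X,e_k\rangle$ and $s_k=(\mu_k/\lambda_k)^{1/2}\in[1,1+Cw/M]$. Under $P_R$, the vector $x\in\mathbb R^{2M}$ has precision matrix $\Omega_R=R\operatorname{diag}(s_k^2)R^T$, and $Z_k=s_k\langle x,Re_k\rangle$. The other coordinates of $X$ are independent of $x$, and their law does not depend on $R$.

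Let $q_0,q_1$ be centered normal densities whose precision matrices $\Omega_0,\Omega_1$ have spectra in $[1,5/4]$. Let $\nu_j$ be the eigenvalues of $\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}-I$. Direct integration gives

$$\int\frac{q_1^2}{q_0}=\prod_j\frac{1+\nu_j}{\sqrt{1+2\nu_j}}\le\exp\big(\|\Omega_1-\Omega_0\|_F^2\big). \tag{S.12}$$

Let $P_*$ be the law under which $x$ is standard normal and the other coordinates are unchanged. Put $L_R=dP_R/dP_*$. Then

$$\int L_R^2\,dP_*\le\exp(Cw^2/M)\le C. \tag{S.13}$$

**The responses.** Fix a density $p_0$ with $\tau$th quantile zero, equal to a constant $\pi_0$ on $[-2,2]$, such that $p_0(y)\asymp(1+y^2)^{-1}$ and $\log p_0$ is Lipschitz. Fix a smooth function $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. For $|A|,|q|\le c_*$, define

$$p_{A,q}(y)=p_0(y)\big[1+A\{y\chi(y)\}'-(1+A)q\chi'(y)\big]. \tag{S.14}$$

Here $c_*\in(0,1/2)$ is small enough that the bracket lies in $[1/2,3/2]$. This is a density whose distribution function equals $\tau+\pi_0(1+A)(y-q)$ on $[-1,1]$.

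For general $(A,q)$, let $\bar A$ and $\bar q$ be their projections onto $[-c_*,c_*]$, and set $p_{A,q}(y)=p_{\bar A,\bar q}(y-q+\bar q)$. Every $p_{A,q}$ has $\tau$th quantile $q$ and, after centering at $q$, satisfies (C2) with a constant $B_0$ depending only on $\tau$. In addition, $p_{A,q}/p_0\le C(1+q^2)$, and $\log p_{A,q}(y)$ is Lipschitz in $(A,q)$, uniformly in $y$.

Let $H(z)=c_ne^{-\bar rz^2}\sin(\ell z)$, where $c_n\asymp1$ is chosen so that $EH(Z_1)^2=1$. Define

$$U=\frac1{\sqrt M}\sum_{k\in\mathcal A}H(Z_k),\qquad T=\frac1M\sum_{k\in\mathcal A}H(Z_k)^2,\qquad \theta=\frac{2\zeta_1-1}\ell,\qquad \delta=cM^{1/2-b}\ell^{-\bar r},$$

$$Q=\delta(U+\theta),\qquad A=-\theta(2-T)U .$$

In the first family, $y$ is independent of $X$ and has density $p_0$. In the second, $y$ has conditional density $p_{A,Q}$. Its nonzero components are $f_1(u)=\delta(2u-1)/\ell$ and $f_k=\delta M^{-1/2}H\circ\Phi^{-1}$, for $k\in\mathcal A$. All of them are centered.

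For $j\le\bar r$, the $j$th derivative of $H\circ\Phi^{-1}$ at $\Phi(z)$ is bounded by $C\ell^j(1+|z|)^je^{jz^2/2-\bar rz^2}\le C\ell^j$. Hence, (C3) holds if the constant in $\delta$ is small. Since $\|f_1\|_2=\delta/(\sqrt3\,\ell)$, claims (i) and (ii) follow.

Write $\mathbb P_R$ for the law of the sample in the second family, given $R$. In the next two lemmas, $R$ is drawn from the prior and the sample is drawn from $\mathbb P_R$.

**Lemma S6.** *For $k\in\mathcal A$ and any unit vector $\hat v$ computed from the sample, possibly with randomization,*

$$P(|\langle Re_k,\hat v\rangle|>1/8)\le e^{-cw}.$$

*Proof.* Let $u$ be uniform on the unit sphere of the span of the $w$ inactive basis vectors in the block of $k$, independently of $R$. The reflection $G=I-(e_k-u)(e_k-u)^T$ exchanges $e_k$ and $u$, and fixes the other active vectors. By Haar invariance, $RG$ has the same law as $R$.

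Replacing $R$ by $RG$ changes only one term in $U$ and in $T$. Because $|U|\le C\sqrt M$ and $T\le C$, it changes $A$ and $Q$ by at most $CM^{-1/2}$, for every curve. The chi-squared divergence between the two conditional densities of $y$ is therefore at most $C/M$.

The matrix $\Omega_{RG}-\Omega_R$ has rank at most two and norm at most $Cw/M$. By (S.12) and $n\le w^3$,

$$\int\frac{(d\mathbb P_{RG})^2}{d\mathbb P_R}\le\exp\Big\{Cn\Big(\frac{w^2}{M^2}+\frac1M\Big)\Big\}\le e^{Cw/\ell}.$$

The probability in the lemma equals $E_{R,u}\mathbb P_{RG}(|\langle Ru,\hat v\rangle|>1/8)$. By the Cauchy–Schwarz inequality, it is at most

$$e^{Cw/\ell}\big\{E_{R,u}\mathbb P_R(|\langle u,R^T\hat v\rangle|>1/8)\big\}^{1/2}.$$

Under $\mathbb P_R$, the vector $R^T\hat v$ is independent of $u$. The standard bound for spherical caps shows that the expression in braces is at most $2e^{-w/128}$. ∎

Call $W$ an *oscillating monomial* if it is a product of at most four factors $H(Z_k)$, $k\in\mathcal A$, in which some index occurs an odd number of times. We write $W_R(X)$ to show its dependence on $R$. Let $\mathcal D_i=(X_1,\dots,X_n,y_1,\dots,y_{i-1})$.

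**Lemma S7.** *For every oscillating monomial and every $i$,*

$$E\big[E\{W_R(X_i)\mid\mathcal D_i\}^2\big]\le Ce^{-c\ell^2}.$$

*Proof.* Let $\pi$ be the posterior of $R$ given $\mathcal D_i$ with $X_i$ removed. Given these data, $X_i$ has density $\int L_R\,d\pi$ with respect to $P_*$. By Bayes' formula, $E\{W_R(X_i)\mid\mathcal D_i\}$ is the ratio $\int W_RL_R\,d\pi/\int L_R\,d\pi$ evaluated at $X_i$. Since $|W_R|\le C$, the quantity in the lemma is at most

$$CE\int\Big|\int W_RL_R\,d\pi\Big|\,dP_*\le C\{E\,\Gamma(R,R')\}^{1/2},\qquad \Gamma(R,R')=\int W_RW_{R'}L_RL_{R'}\,dP_*,$$

where $R$ and $R'$ are independent draws from $\pi$. By (S.13), $|\Gamma|\le C$.

The pair $(R,R')$ has the same joint law as the true rotation and one posterior draw. By Lemma S6, outside an event of probability at most $M^2e^{-cw}$,

$$|\langle Re_k,R'e_j\rangle|\le1/8\quad\text{for all }j,k\in\mathcal A. \tag{S.15}$$

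It remains to bound $\Gamma$ under (S.15). Expanding the sines gives

$$W_R=\mathcal W_R\sum_vc_v\exp(\mathrm i\ell\langle x,Rv\rangle),\qquad\sum_v|c_v|\le1,$$

where $\mathcal W_R$ is the product of the factors $c_ne^{-\bar rZ_k^2}$. Each $v$ is a sum of at most four vectors $\pm s_ke_k$, $k\in\mathcal A$. The index that occurs an odd number of times ensures that $|v|\ge1$.

For two such vectors, (S.15) gives $|\langle Rv,R'v'\rangle|\le\|v\|_1\|v'\|_1/8\le|v||v'|/2$. Hence, $|Rv+R'v'|\ge1$.

The measure $\mathcal W_R\mathcal W_{R'}L_RL_{R'}\,dP_*$ has mass at most $C$, by (S.13). Its marginal in $x$ is proportional to a centered normal law whose precision matrix has norm at most $C$. Its Fourier transform at $\ell(Rv+R'v')$ is therefore at most $Ce^{-c\ell^2}$. Thus, $|\Gamma|\le Ce^{-c\ell^2}$ under (S.15). ∎

**Completion of the proof.** Put $V=U^2-T=M^{-1}\sum_{j\ne k}H(Z_j)H(Z_k)$. Multiplying out gives

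$$(1+A)Q/\delta=\theta(1-T)^2+U-\theta(2-T)V-\theta^2(2-T)U .$$

The last three terms, as well as $A$, are linear combinations of oscillating monomials. Their coefficients depend only on $\zeta_1$.

The event $\mathcal B=\{|A|>c_*\text{ or }|Q|>c_*\}$ forces $|U|\ge c\ell$. It therefore has probability at most $2e^{-c\ell^2}$, by Hoeffding's inequality. Using (S.14) outside $\mathcal B$, and the bounds $|A|,|Q|\le C\sqrt M$ on $\mathcal B$, we obtain

$$\frac{p_{A,Q}(y)}{p_0(y)}-1=\sum_Wc_W(\zeta_1,y)\,W+\mathrm{Rem}(y),$$

where

$$\sum_W\sup|c_W|\le CM,\qquad \sup_y|\mathrm{Rem}(y)|\le C(1-T)^2+CM1_{\mathcal B}.$$

Since $T$ is an average of $M$ bounded independent variables with mean one, $E(1-T)^4\le CM^{-2}$. Therefore, $E\sup_y\mathrm{Rem}(y)^2\le CM^{-2}$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the two mixtures. The curves have the same joint law under both. Given $\mathcal D_i$, the density of $y_i$ is $p_0$ under $\mathbb P_0$, and is the conditional expectation of $p_{A,Q}$ at $X_i$ under $\mathbb P_1$. The first score of $X_i$ is a function of $\mathcal D_i$, because $Re_1=e_1$.

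Apply the chain rule for the Kullback–Leibler divergence, and bound each term by the corresponding chi-squared divergence. Minkowski's inequality and Lemma S7 then give

$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le Cn\big(M^2e^{-c\ell^2}+M^{-2}\big)\to0 .$$

Pinsker's inequality proves (iii).

No function is at distance less than $\|f_1\|_2/2$ from both $0$ and $f_1$. By (iii), every estimator therefore has error at least $\|f_1\|_2/2$, with probability at least $1/2-o(1)$, under some law in one of the two families. This gives the second term in (3.1).

The first term is the classical lower bound for univariate regression with uniform design and normal errors (Stone (1982); Tsybakov (2009), Section 2.6). Apply it to the submodel with known eigenpairs, $f_k=0$ for $k\ge2$, and errors $N(-\Phi^{-1}(\tau),1)$, enlarging $B_0$ if necessary. In its usual proof, take the bumps to have mean zero and reflect them about $1/2$. Then $f_1$ is centered, and our loss is the $L_2$ distance. Using whichever of the two lower bounds is larger proves (3.1). ∎
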